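\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\real}{\mathbb{R}}
\newcommand{\oa}{\overline{\alpha}}

\title{The largest gap between two non-regular large deviation bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayashi extended Bahadur's slope to non-regular families in two ways:
$\alpha_1$ for interval estimation, where the estimator may depend on the
error bar, and $\alpha_2\le\alpha_1$ for point estimation, where it may not.
We determine how large $\alpha_1/\alpha_2$ can be. As in his theory, we treat
one-parameter families whose relative R\'enyi entropies, divided by a
regularly varying function of order $\kappa>0$, converge with suitable
uniformity to a nonzero limit; this forces $\kappa\le2$. For each
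$1\le\kappa\le2$ the largest ratio is an explicit constant $C_\kappa$,
attained by the gamma and Weibull location shift families of shape $\kappa$.
For $\kappa<1$ the ratio is below $2$. The largest ratio over all orders is
$\max_\kappa C_\kappa$, numerically $2.186$, at $\kappa\approx1.23$. The proof
rests on a monotonicity theorem: for $1\le\kappa\le2$, the limiting R\'enyi
entropy of any such family, divided by that of the gamma family of shape
$\kappa$, is nonincreasing in the R\'enyi parameter.
\end{abstract}

\section{Introduction}\label{s1}
In a regular family, the probability that a good estimator misses the
parameter by $\epsilon$ decays in the sample size with exponential rate close
to $J_\theta\epsilon^2/2$, where $J_\theta$ is the Fisher information
(Bahadur \cite{Ba60,Ba71}). To this order, nothing is gained by tuning the
estimator to $\epsilon$. Hayashi \cite{H06} observed that tuning can help in
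a non-regular family, where the rate is of order $\epsilon^\kappa$. He defined
the optimal slope $\alpha_1$ of estimators that depend on $\epsilon$ (interval
estimation) and the optimal slope $\alpha_2$ of a single estimator (point
estimation). He bounded them from above by quantities $\oa_1\ge\oa_2$ built
from relative R\'enyi entropies, and characterized the case $\oa_1=\oa_2$.

This paper asks how large the gap can be. The ratio $\alpha_1/\alpha_2$ is the
factor by which the sample must grow if one estimator is to match the error
exponents of all the tuned ones at small error bars. For location shift
families with a log-concave density, \cite[Section 5.2]{H06} gives the lower
bound
\begin{align}
\alpha_2\ge2^{-\kappa}\,\oa_1 \label{old}
\end{align}
by means of the maximum likelihood estimator. The earlier version \cite{H02a}
studies the two bounds for densities that behave like a power at the ends of
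their support, using the limits computed in \cite{H02b}. In particular it
shows that $\alpha_1=2\alpha_2$ for the exponential distribution, so
(\ref{old}) is sharp at $\kappa=1$. At $\kappa=2$, however, (\ref{old}) allows
a ratio of $4$, while regular families have ratio $1$.

We replace $2^\kappa$ in (\ref{old}) by the best possible constant $C_\kappa$
for every $1\le\kappa\le2$. We assume only the convergence conditions of
Section \ref{s2}: the family need not be a location shift family, and no
concavity or smoothness is required. The worst families turn out to be
familiar ones, namely the gamma and Weibull families. The worst order is not
$\kappa=1$. The constant rises from $C_1=2$ to about $2.186$ and then falls to
$C_2=1$.

The difficulty is to know which functions of the R\'enyi parameter can occur
as limits. Inequalities for a single pair of distributions, such as the
H\"older bounds in \cite{H06}, cannot detect $\kappa$. We use three parameter
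values at a time, together with two known properties of the hockey-stick
divergence: an integral representation \cite{SV} and a triangle inequality
\cite{LCV}. The main new step (Lemma \ref{key}) turns the triangle inequality
into a sharp monotonicity property of a Laplace transform. Scaling limits of
non-regular families are also the subject of the theory of stable experiments
\cite{St}. The case $\kappa=2$ of our Theorem \ref{t1} corresponds to the
Gaussian case of that theory; our contribution is the range $1<\kappa<2$.

Section \ref{s2} summarizes Hayashi's theory and Section \ref{s3} states the
results. The inequalities for R\'enyi entropies are proved in Section
\ref{s4}. Section \ref{s5} passes to estimators and treats the extremal
families.

\section{Hayashi's theory}\label{s2}
Let $\{p_\theta\}$ be densities with respect to a $\sigma$-finite measure
$\mu$, indexed by an open real interval. The relative R\'enyi entropy is
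$I^s(p\|q):=-\log\int p^sq^{1-s}d\mu$ for $0<s<1$. Let $g$ be continuous and
strictly increasing on some $[0,\epsilon_0]$, with $g(0)=0$ and
\[
\lim_{\epsilon\to+0}\frac{g(x\epsilon)}{g(\epsilon)}=x^\kappa\qquad(x>0)
\]
for some $\kappa>0$, called the order. We write $\delta:=\kappa-1$. We fix a
parameter value $\theta$ and consider two conditions.
\begin{itemize}
\item[(A1)] For each $0<s<1$, the ratio
$I^s(p_{\theta_1}\|p_{\theta_2})/g(\theta_2-\theta_1)$ converges to a limit
$I^s_g\in(0,\infty)$ as $\theta_1<\theta_2$ both tend to $\theta$.
\item[(A2)] Along the pairs $\theta_1=\theta-\epsilon$,
$\theta_2=\theta+\epsilon$, this convergence is uniform in $s$.
\end{itemize}
For a location shift family $p_\theta(x)=f(x-\theta)$ these are the hypotheses
of \cite[Theorems 1 and 2]{H06}, with a nonzero limit. For a general family
they follow from those hypotheses when the limit is nonzero and continuous in
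$\theta$. The function $s\mapsto I^s_g$ is concave, being a limit of concave
functions.

The triangle inequality for the Hellinger distance at the points $\theta$,
$\theta+\epsilon/2$, $\theta+\epsilon$ gives $1\le2\cdot2^{-\kappa/2}$. Thus
(A1) forces $\kappa\le2$. If $f$ has bounded variation, for instance if it is
log-concave, then $\int|f(x)-f(x-\epsilon)|\,dx=O(\epsilon)$ and hence
$\kappa\ge1$.

For a sequence $\vec T=\{T_n\}$ of estimators based on $n$ independent
observations, put
\begin{align*}
\beta(\vec T,u,\epsilon)&:=\liminf_{n\to\infty}-\frac1n\log
p^n_u\{|T_n-u|\ge\epsilon\},\\
\alpha_1&:=\limsup_{\epsilon\to+0}\frac1{g(\epsilon)}\sup_{\vec T}
\inf_{|u-\theta|\le\epsilon}\beta(\vec T,u,\epsilon),\\
\alpha_2&:=\sup_{\vec T}\liminf_{\epsilon\to+0}\frac1{g(\epsilon)}
\inf_{|u-\theta|\le\epsilon}\beta(\vec T,u,\epsilon).
\end{align*}
(The error event is written with a strict inequality in \cite{H06}. We include
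equality, since otherwise the constant estimator $T_n=\theta$ makes both
quantities infinite.) Define
\[
W(s):=\frac{\bigl(s^{1/\delta}+(1-s)^{1/\delta}\bigr)^{\delta}}{s(1-s)}
\quad(\kappa\ne1),\qquad
W(s):=\frac1{\min\{s,1-s\}}\quad(\kappa=1).
\]
With $\ell_s(\lambda):=s\lambda^\kappa+(1-s)(1-\lambda)^\kappa$, calculus
gives
\begin{align}
\frac1{W(s)}=\min_{0\le\lambda\le1}\ell_s(\lambda)\quad(\kappa\ge1),\qquad
\frac1{W(s)}=\max_{0\le\lambda\le1}\ell_s(\lambda)\quad(\kappa<1).\label{W}
\end{align}
For $\kappa\ne1$ the extremum is attained where
$s\lambda^\delta=(1-s)(1-\lambda)^\delta$. Also $W(s)=W(1-s)$ and
$W(1/2)=2^\kappa$. Hayashi's bounds are
\[
\oa_1:=2^\kappa\sup_{0<s<1}I^s_g,\qquad
\oa_2:=\begin{cases}
\inf_{0<s<1}I^s_g\,W(s)&(\kappa\ge1),\\
\sup_{0<s<1}I^s_g\,W(s)&(\kappa<1).
\end{cases}
\]
For $\kappa=1$, concavity reduces this to his expression $\oa_2=2I_g^{1/2}$.
We use three of his results.
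\begin{itemize}
\item[(H1)] \cite[Theorems 1 and 2]{H06} Under (A1) and (A2),
$\alpha_1\le\oa_1$. For a location shift family with $\kappa\ge1$, also
$\alpha_2\le\oa_2$. The Appendix gives the short proof in our convention.
\item[(H2)] \cite[Lemma 5 and Theorem 4]{H06} For a log-concave location shift
family, Huber's equivariant likelihood ratio estimator \cite{Hu} with width
$\epsilon'$ errs by more than $\epsilon'$ with exponential rate
$\sup_sI^s(p_{\theta-\epsilon'}\|p_{\theta+\epsilon'})$. Taking
$\epsilon'<\epsilon$ with $\epsilon'/\epsilon$ close to $1$ shows that
$\alpha_1=\oa_1$ under (A1) and (A2).
\item[(H3)] \cite[Theorems 1 and 2]{H02b} For $1\le\kappa\le2$, the gamma and
Weibull location shift families of shape $\kappa$ satisfy (A1) and (A2), with
$g(\epsilon)=\epsilon^\kappa$ if $\kappa<2$ and
$g(\epsilon)=-\epsilon^2\log\epsilon$ if $\kappa=2$. Their limit $I^s_g$ is a
positive multiple of
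\begin{align}
G(s):=\frac{s\,\Gamma(1+\delta(1-s))}{\Gamma(1-\delta s)}.\label{G}
\end{align}
For $1\le\kappa<2$ and $c\ge0$, the same holds for the density proportional to
$x^\delta(1-x)^\delta e^{-cx}$ on $(0,1)$, with $G(s)+e^{-c}G(1-s)$ in place
of $G(s)$.
\end{itemize}
In \cite{H02b} the limit for $1<\kappa<2$ is written in terms of
$s(1-\delta s)B(s+\kappa(1-s),2-\kappa)$, where $B$ is the beta function; this
equals $\Gamma(2-\kappa)G(s)$. Note that $G(s)=s$ for $\kappa=1$ and
$G(s)=s(1-s)$ for $\kappa=2$.

\section{Lower bounds}\label{s3}
The first theorem says that no family of order $\kappa$ is more asymmetric in
$s$ than the gamma family.

\begin{thm}\label{t1}
Assume (A1) with $1\le\kappa\le2$. Then $I^s_g/G(s)$ is nonincreasing and
$I^s_g/G(1-s)$ is nondecreasing on $(0,1)$.
\end{thm}

For $\kappa=2$ this forces $I^s_g$ to be proportional to $s(1-s)$, whether or
not the Fisher information is finite. Comparison with $s=1/2$ gives
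\[
\frac{G(\min\{s,1-s\})}{G(1/2)}\,I^{1/2}_g\le I^s_g\le
\frac{G(\max\{s,1-s\})}{G(1/2)}\,I^{1/2}_g .
\]
Each side is attained by the gamma family or its mirror image. At $\kappa=1$
these are the H\"older bounds of \cite[Section 3]{H06}.

For $1\le\kappa\le2$ define
\begin{align}
C_\kappa:=\frac{2^\kappa\sup_{0<s<1}G(s)}{\inf_{0<t<1}G(t)W(t)} .\label{C}
\end{align}
The next theorem reverses the inequality $\oa_1\ge\oa_2$ of
\cite[Theorem 3]{H06}.

\begin{thm}\label{t2}
Assume (A1) with $1\le\kappa\le2$. Then
\begin{align}
\oa_2\ge\oa_1/C_\kappa,\label{main}
\end{align}
with equality if and only if $I^s_g$ is proportional to $G(s)$ or to $G(1-s)$.
At the other extreme, $\oa_2=\oa_1$ if and only if
$\frac{d}{ds}I^s_g\big|_{s=1/2}=0$.
\end{thm}

For $\kappa>1$, \cite[Theorem 3]{H06} characterizes $\oa_1=\oa_2$ by two
conditions, $\oa_1=2^\kappa I^{1/2}_g$ and $\oa_2=2^\kappa I^{1/2}_g$. The
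last assertion of Theorem \ref{t2} shows that the first implies the second.

For the slopes themselves we obtain the following.

\begin{thm}\label{t3}
(i) Under (A1) and (A2),
\[
\alpha_2\ge\alpha_1/C_\kappa\quad(1\le\kappa\le2),\qquad
\alpha_2\ge\alpha_1/2^\kappa\quad(0<\kappa<1).
\]
(ii) Let $1\le\kappa\le2$. The gamma and Weibull location shift families of
shape $\kappa$ satisfy $\alpha_1=C_\kappa\alpha_2$. Every number in
$[1,C_\kappa]$ is the ratio $\alpha_1/\alpha_2$ of some log-concave location
shift family of order $\kappa$.

\noindent(iii) The maximum of $\alpha_1/\alpha_2$ over all families satisfying
(A1) and (A2), of any order, is $C_*:=\max_{1\le\kappa\le2}C_\kappa$, and
$C_*>2$.
\end{thm}

Numerical evaluation of (\ref{C}) gives the following comparison with
(\ref{old}).
\begin{center}
\begin{tabular}{c|cccccc}
$\kappa$ & 1 & 1.1 & 1.23 & 1.5 & 1.75 & 2\\ \hline
$2^\kappa$ & 2 & 2.14 & 2.35 & 2.83 & 3.36 & 4\\
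$C_\kappa$ & 2 & 2.12 & 2.19 & 1.86 & 1.29 & 1
\end{tabular}
\end{center}
It also gives $C_*\approx2.186$, at $\kappa\approx1.23$. The proofs do not use
these decimals.

\section{Proofs of lower bounds}\label{s4}
For $h>0$, the hockey-stick divergence is
$E_h(p\|q):=\int(p-e^hq)_+\,d\mu$. For numbers $x\ge y\ge0$, direct
integration gives
\[
sx+(1-s)y-x^sy^{1-s}=s(1-s)\int_0^\infty e^{-(1-s)h}(x-e^hy)_+\,dh .
\]
Applying this on $\{p\ge q\}$, and its mirror image on $\{p<q\}$, we obtain
the representation
\begin{align}
\frac{1-e^{-I^s(p\|q)}}{s(1-s)}=\int_0^\infty
\Bigl(e^{-(1-s)h}E_h(p\|q)+e^{-sh}E_h(q\|p)\Bigr)dh .\label{rep}
\end{align}
The identity $p-e^{a+b}r=(p-e^aq)+e^a(q-e^br)$ gives the triangle inequality
\begin{align}
E_{a+b}(p\|r)\le E_a(p\|q)+e^aE_b(q\|r).\label{tri}
\end{align}
We first pass to the limit in these two relations.

\begin{lem}\label{lim}
Under (A1) there is a measure $\nu$ on $\real$ such that
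\begin{align}
L(s):=\frac{I^s_g}{s(1-s)}=\int_\real e^{-(1-s)h}\,\nu(dh)\qquad(0<s<1).
\label{L}
\end{align}
On $(0,\infty)$ it has a continuous density $M$, which satisfies
\begin{align}
M(a+b)\le\lambda^\kappa M(a)+e^a(1-\lambda)^\kappa M(b)
\qquad(a,b>0,\ 0<\lambda<1).\label{sub}
\end{align}
In particular, $L$ is convex and real analytic.
\end{lem}

\begin{proof}
For $\theta_1<\theta_2$ define
\[
m(h):=\frac1{g(\theta_2-\theta_1)}\times\begin{cases}
E_h(p_{\theta_1}\|p_{\theta_2})&(h>0),\\
e^hE_{-h}(p_{\theta_2}\|p_{\theta_1})&(h<0),
\end{cases}
\]
and let $(\theta_1,\theta_2)$ run through any sequence tending to
$(\theta,\theta)$. By (\ref{rep}) and (A1),
$\int e^{-(1-s)h}m(h)\,dh\to L(s)$ for all $0<s<1$. So the probability
measures proportional to $e^{-h/2}m(h)\,dh$ have moment generating functions
converging on $(-1/2,1/2)$ to $L(1/2+\cdot)/L(1/2)$. By Curtiss's continuity
theorem \cite{Cu}, they converge weakly to a probability measure with this
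moment generating function. Hence $m(h)\,dh$ converges vaguely to a measure
$\nu$ satisfying (\ref{L}). This measure is determined by $L$, so it does not
depend on the sequence.

On $(0,\infty)$ each $m$ is nonnegative, nonincreasing, and convex as a
function of $e^h$. Since
$m(h)\int_0^he^{-x/2}dx\le\int_\real e^{-x/2}m(x)\,dx$, the functions $m$ are
uniformly bounded on each $[h_0,\infty)$ with $h_0>0$. By convexity they are
equi-Lipschitz on compact subsets of $(0,\infty)$. Every subsequence thus has
a locally uniformly convergent subsequence, and the limit must be a continuous
density of $\nu$ on $(0,\infty)$. Such a density $M$ is unique, so
$m(h)\to M(h)$ for every $h>0$.

Now apply (\ref{tri}) to $p_\theta$, $p_{\theta+\lambda\epsilon}$,
$p_{\theta+\epsilon}$, divide by $g(\epsilon)$, and let $\epsilon\to+0$. This
gives (\ref{sub}).
\end{proof}

The next lemma is the main step. Its choice of $\lambda$ is suggested by the
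gamma family with $1<\kappa<2$. There $M(h)$ is proportional to
$(1-e^{-h/\delta})^{-\delta}$, and this choice makes (\ref{sub}) an equality
for all $a$ and $b$.

\begin{lem}\label{key}
Let $M\ge0$ be continuous on $(0,\infty)$ and satisfy (\ref{sub}), and suppose
that $\widehat M(u):=\int_0^\infty e^{-uh}M(h)\,dh$ is finite for all $u>0$.
If $1<\kappa<2$, then $\widehat M(u)/B(\delta u,1-\delta)$ is nondecreasing in
$u$. If $\kappa=2$, then $M=0$.
\end{lem}

\begin{proof}
Put $\Phi(x):=(1-e^{-x})^\kappa M(\delta x)$. In (\ref{sub}) take
\[
a=\delta x,\qquad b=\delta y,\qquad
\lambda=\frac{1-e^{-x}}{1-e^{-x-y}},\qquad
1-\lambda=\frac{e^{-x}(1-e^{-y})}{1-e^{-x-y}},
\]
and multiply by $(1-e^{-x-y})^\kappa$. Since
$e^{\delta x}e^{-\kappa x}=e^{-x}$, the result is
\begin{align}
\Phi(x+y)\le\Phi(x)+e^{-x}\Phi(y)\qquad(x,y>0).\label{Phi}
\end{align}
The transform $\varphi(v):=\int_0^\infty e^{-vx}\Phi(x)\,dx$ is finite, and
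hence smooth, for $v>0$. Integrating (\ref{Phi}) against
$e^{-v(x+y)}dx\,dy$ gives
\[
-\varphi'(v)\le\frac{\varphi(v)}{v}+\frac{\varphi(v)}{v+1}.
\]
That is, $R(v):=v(v+1)\varphi(v)$ is nondecreasing.

Next we express $\widehat M$ through $R$. Expand
$(1-e^{-x})^{-\kappa}=\sum_{k\ge0}c_ke^{-kx}$, where all $c_k$ are positive.
With $v=\delta u$, monotone convergence gives
\begin{align}
\frac{\widehat M(u)}{\delta}=\sum_{k\ge0}c_k\,\varphi(v+k)
=\sum_{k\ge0}w_k(v)R(v+k),\qquad w_k(v):=\frac{c_k}{(v+k)(v+k+1)}.
\label{series}
\end{align}
The same computation with $1-e^{-x}$ in place of $\Phi$, for which $R=1$,
gives
\[
\sum_{k\ge0}w_k(v)=\int_0^\infty e^{-vx}(1-e^{-x})^{-\delta}dx
=\begin{cases}B(v,1-\delta)&(\delta<1),\\ \infty&(\delta=1).\end{cases}
\]
If $\delta=1$, then $R(v+k)\ge R(v)\ge0$ and the finiteness of (\ref{series})
force $R(v)=0$. Hence $M=0$.

If $\delta<1$, then $\pi_k(v):=w_k(v)/B(v,1-\delta)$ is a probability
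distribution on the nonnegative integers. For $v<v'$ the ratio
\[
\frac{w_k(v')}{w_k(v)}=\frac{v+k}{v'+k}\cdot\frac{v+k+1}{v'+k+1}
\]
increases with $k$, so $\pi(v')$ is stochastically larger than $\pi(v)$. Using
the monotonicity of $R$ twice,
\[
\sum_k\pi_k(v)R(v+k)\le\sum_k\pi_k(v')R(v+k)\le\sum_k\pi_k(v')R(v'+k).
\]
By (\ref{series}) this is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Reversing the sign of the parameter preserves (A1) and replaces $I^s_g$ by
$I^{1-s}_g$. It is therefore enough to prove the first assertion. For
$\kappa=1$ it holds because $I^s_g$ is concave and nonnegative.

Let $\kappa>1$, and split (\ref{L}) as
\[
L(s)=\widehat M(1-s)+\int_{(-\infty,0]}e^{-(1-s)h}\,\nu(dh).
\]
This shows that $\widehat M(u)$ is finite for $0<u<1$, and hence for all
$u>0$. The last integral is nonnegative and nonincreasing in $s$. If
$\kappa=2$, then $M=0$ by Lemma \ref{key}, so $I^s_g/G(s)=L(s)$ is
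nonincreasing.

If $1<\kappa<2$, then (\ref{G}) can be written as
\[
G(s)=\frac{\delta}{\Gamma(1-\delta)}\,s(1-s)\,B(\delta(1-s),1-\delta).
\]
Thus $I^s_g/G(s)$ is a constant multiple of $L(s)/B(\delta(1-s),1-\delta)$.
The first term of $L$ contributes a nonincreasing function of $s$ by Lemma
\ref{key}. So does the second, because $B(\delta(1-s),1-\delta)$ increases
with $s$.
\end{proof}

Before proving Theorem \ref{t2}, we record the properties of the constant.

\begin{lem}\label{const}
$C_\kappa$ is continuous on $[1,2]$, with $C_1=2$, $C_2=1$, and
$1<C_\kappa<2^\kappa$ for $1<\kappa<2$. Moreover $C_{5/4}>2$.
\end{lem}

\begin{proof}
The values $C_1$ and $C_2$ are immediate. For $\delta>0$, Euler's reflection
formula gives
\begin{align}
G(s)=\Gamma(1+\delta s)\,\Gamma(1+\delta(1-s))\,
\frac{\sin\pi\delta s}{\pi\delta}.\label{refl}
\end{align}
Hence $G(t)\le G(1-t)$ for $t\le1/2$, which is also true for $\delta=0$. So in
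(\ref{C}) we may restrict to $s\ge1/2\ge t$. There
\[
G(t)W(t)=\frac{G(t)}{t}
\left(1+\Bigl(\frac t{1-t}\Bigr)^{1/\delta}\right)^{\delta},
\]
where the last factor lies in $[1,2^\delta]$ and is read as $1$ when
$\delta=0$. This expression extends to a positive continuous function of
$(\delta,t)\in[0,1]\times[0,1/2]$. Since $G$ is jointly continuous on
$[0,1]^2$, the constant $C_\kappa$ is continuous.

Let $0<\delta<1$. By (\ref{refl}), $G'(1/2)>0$, so
$2^\kappa\sup G>2^\kappa G(1/2)\ge\inf GW$ and $C_\kappa>1$. Since
$\Gamma'/\Gamma$ is increasing, $G(s)/s$ is strictly decreasing. This gives
$\sup G<2G(1/2)\le\inf GW$, so $C_\kappa<2^\kappa$. Finally, letting $s\to1$
and $t\to0$ gives $C_\kappa\ge2^\kappa\sin(\pi\delta)/(\pi\delta)$. At
$\kappa=5/4$ this equals $2^{11/4}/\pi>2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Write $\rho(s):=I^s_g/G(s)$. For $s\ge t$, Theorem \ref{t1} gives
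\begin{align}
\frac{2^\kappa I^s_g}{I^t_g\,W(t)}
=\frac{\rho(s)}{\rho(t)}\cdot\frac{2^\kappa G(s)}{G(t)W(t)}
\le\frac{\rho(s)}{\rho(t)}\,C_\kappa\le C_\kappa .\label{st}
\end{align}
For $s<t$ the same argument applies to the function $I^{1-s}_g$, because $W$
is symmetric. Taking the supremum over $s$ and $t$ proves (\ref{main}).

If $I^s_g$ is proportional to $G(s)$ or $G(1-s)$, equality holds by
(\ref{C}). Suppose that it is proportional to neither. Then $\kappa<2$, and
both functions in Theorem \ref{t1} are strictly monotone, since they are
analytic and not constant. Choose $s_n\to s_*$ and $t_n\to t_*$, with limits
in $[0,1]$, such that $2^\kappa I_g^{s_n}\to\oa_1$ and
$I_g^{t_n}W(t_n)\to\oa_2$.

If $s_*>t_*$, fix $t_*<t'<s'<s_*$. Then (\ref{st}) gives
$\oa_1/\oa_2\le C_\kappa\,\rho(s')/\rho(t')<C_\kappa$. The case $s_*<t_*$ is
symmetric. If $s_*=t_*$, then $I^{s_n}_g/I^{t_n}_g\to1$, because the concave
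function $I^s_g$ extends continuously to $[0,1]$ and has its positive maximum
at $s_*$. Taking $\lambda=1/2$ in (\ref{W}) shows that $W\ge2^\kappa$. Hence
$\oa_1/\oa_2\le1<C_\kappa$. So (\ref{main}) is strict in all three cases.

For the last assertion, note that $\oa_2\le2^\kappa I^{1/2}_g\le\oa_1$. If
$\oa_1=\oa_2$, then $I^s_g$ is maximal at $1/2$ and its derivative vanishes
there. Conversely, suppose that the derivative vanishes. Concavity gives
$\oa_1=2^\kappa I_g^{1/2}$. Also $L'(1/2)=0$, so the convex function $L$ is
minimal at $1/2$. The function $t(1-t)W(t)$ is the $1/\delta$-norm of the
vector $(t,1-t)$, with $1\le1/\delta\le\infty$, and it too is minimal at
$1/2$. The product of these two functions is $I^t_gW(t)$. Therefore
$\oa_2=2^\kappa I^{1/2}_g$.
\end{proof}

\section{Slopes of estimators and extremal families}\label{s5}
\subsection{An estimator for point estimation}
To transfer Theorem \ref{t2} to $\alpha_2$ we need an estimator. The
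construction below combines standard tools, the method of types \cite{Ho} and
Helly's theorem on the line. It is in the spirit of the large deviation
constructions of Kester and Kallenberg \cite{KK} and of Puhalskii and Spokoiny
\cite{PS}. We give the proof because we assume only (A1).

\begin{lem}\label{est}
Assume (A1) and let $0<a<\oa_2$. There are a compact interval $U$ with
$\theta$ in its interior and a sequence of estimators $\vec T$ such that
$\beta(\vec T,u,\epsilon)\ge a\,g(\epsilon)$ for all $u\in U$ and
$0<\epsilon\le\epsilon_0$. Consequently $\alpha_2\ge\oa_2$.
\end{lem}

\begin{proof}
First, for each $\lambda\in[0,1]$ there is $s\in(0,1)$ with
$I^s_g>a\,\ell_s(\lambda)$. For $\kappa<1$, by (\ref{W}), any $s$ with
$I^s_gW(s)>a$ will do. For $\kappa=1$ take $s=1/2$. For $\kappa>1$ and
$0<\lambda<1$, take $s$ with $s\lambda^\delta=(1-s)(1-\lambda)^\delta$, so
that $\ell_s(\lambda)=1/W(s)$. For $\kappa>1$ and $\lambda=1$ take $s$ small,
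since $\ell_s(1)W(s)\to1$ as $s\to0$; the case $\lambda=0$ is symmetric.

By compactness there is a finite set $S\subset(0,1)$, which we may take to
contain $1/2$, such that $\max_{s\in S}(I^s_g-a\ell_s(\lambda))$ has a
positive lower bound on $[0,1]$. The convergence
$g(\lambda\epsilon)/g(\epsilon)\to\lambda^\kappa$ is uniform on $[0,1]$,
because the functions are monotone and the limit is continuous. So (A1) gives
an interval $U$, of length at most $\epsilon_0$, such that for any
$u_1<\tau<u_2$ in $U$ some $s\in S$ satisfies
\begin{align}
a\bigl(s\,g(\tau-u_1)+(1-s)\,g(u_2-\tau)\bigr)\le I^s(p_{u_1}\|p_{u_2}).
\label{pair}
\end{align}
Shrinking $U$, we may also assume that
$I^s(p_{u_1}\|p_{u_2})\le2I^s_g\,g(u_2-u_1)$ for $s\in S$. Then these
entropies are bounded, and $u\mapsto p_u$ is continuous from $U$ to
$L^1(\mu)$.

Next we discretize the sample space. We may take $\mu$ to be a probability
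measure. Since $\{p_u:u\in U\}$ is compact in $L^1$, it is approximated in
$L^1$, uniformly in $u$, by conditional expectations on finite partitions. For
probability densities, H\"older's inequality gives
\[
\Bigl|\int p^sq^{1-s}d\mu-\int\tilde p^{\,s}\tilde q^{\,1-s}d\mu\Bigr|
\le\|p-\tilde p\|_1^s+\|q-\tilde q\|_1^{1-s}.
\]
Refining slowly with $n$, we obtain partitions with $k_n=o(n/\log n)$ cells
and numbers $\eta_n\ge0$, $\eta_n\to0$, such that the vectors $P_{u,n}$ of
cell probabilities satisfy
\begin{align}
I^s(p_{u_1}\|p_{u_2})\le I^s(P_{u_1,n}\|P_{u_2,n})+\eta_n
\qquad(s\in S,\ u_1<u_2\text{ in }U).\label{disc}
\end{align}

Let $Q_n$ be the vector of empirical cell frequencies, and let
$D_n(u):=D(Q_n\|P_{u,n})$ be the Kullback--Leibler divergence. The set
\[
J(u):=\{\tau\in U:\ a\,g(|\tau-u|)\le D_n(u)+\eta_n\}
\]
is a compact interval containing $u$. Suppose that $J(u_1)$ and $J(u_2)$ are
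disjoint, with $u_1<u_2$. Then some $\tau\in(u_1,u_2)$ belongs to neither, and
(\ref{pair}) and (\ref{disc}) give
\[
sD_n(u_1)+(1-s)D_n(u_2)<I^s(P_{u_1,n}\|P_{u_2,n})
\]
for some $s$. This is impossible, because
$sD(Q\|P)+(1-s)D(Q\|P')\ge I^s(P\|P')$ by Jensen's inequality. So the
intervals meet pairwise, and therefore they all have a common point. Let $T_n$
be the smallest one. It is a function of the cell counts, hence measurable.

If $|T_n-u|\ge\epsilon$, then $D_n(u)\ge a\,g(\epsilon)-\eta_n$. By the method
of types, this event has $p^n_u$-probability at most
$(n+1)^{k_n}e^{-n(a g(\epsilon)-\eta_n)}$.
\end{proof}

\subsection{Extremal families}
\begin{proof}[Proof of Theorem \ref{t3}]
(i) For $1\le\kappa\le2$, we combine (H1), Theorem \ref{t2} and Lemma
\ref{est}:
\[
\alpha_1\le\oa_1\le C_\kappa\,\oa_2\le C_\kappa\,\alpha_2 .
\]
For $\kappa<1$ we have $\ell_s\le1$, so $W\ge1$ and $\oa_1\le2^\kappa\oa_2$.
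The same chain then applies with $2^\kappa$ in place of $C_\kappa$.

(ii) All the densities in (H3) are log-concave. By (H1), (H2) and Lemma
\ref{est}, their location shift families satisfy $\alpha_1=\oa_1$ and
$\alpha_2=\oa_2$. For the gamma and Weibull families the ratio is therefore
$C_\kappa$. As $C_2=1$, this settles $\kappa=2$.

For $\kappa<2$ and $b\ge0$, evaluate the formulas for $\oa_1$ and $\oa_2$ on
the function $G(s)+bG(1-s)$. The first is clearly continuous in $b$. The
second is an infimum of affine functions of $b$, hence concave and upper
semicontinuous on $[0,\infty)$, hence continuous; it is also positive. Their
ratio is $C_\kappa$ at $b=0$, and it is $1$ at $b=1$ by Theorem \ref{t2}.
Every $b\in(0,1]$ is realized in (H3) with $c=-\log b$. So all intermediate
ratios occur.

(iii) By Lemma \ref{const}, the maximum $C_*$ exists and exceeds $2$. Since
$2^\kappa<2$ for $\kappa<1$, the claim follows from (i) and (ii).
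\end{proof}

The guarantee in Lemma \ref{est} holds on a fixed neighborhood of $\theta$,
and the estimator in (H2) is equivariant. Theorem \ref{t3} therefore remains
true if the infima in the definitions of $\alpha_1$ and $\alpha_2$ are taken
over a fixed neighborhood of $\theta$, which is shrunk to $\theta$ at the end.

\section{Conclusion}\label{s6}
For families satisfying (A1) and (A2), we have found the exact worst-case cost
of using one estimator for all small error bars. At each order
$1\le\kappa\le2$, the factor $2^{-\kappa}$ in Hayashi's lower bound can be
raised to $1/C_\kappa$ and no further. This range includes every such location
shift family whose density has bounded variation. Over all orders the cost is
$C_*$, and it is incurred by a gamma family of shape strictly between $1$ and
$2$.

We have not determined the largest ratio at a fixed order $\kappa<1$. There
(\ref{sub}) follows from the monotonicity of $M$ alone, so a different
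argument is needed. The bound $2^\kappa$ in Theorem \ref{t3} is enough to show
that these orders do not affect $C_*$, but we do not claim that it is sharp.

\appendix
\section{Hayashi's upper bounds}
We verify (H1) in our convention, following the testing argument of
\cite{H06}. Chernoff's theorem \cite{Ch}, applied to the finite measures
$e^xp$ and $e^yq$, states that
\[
\lim_{n\to\infty}-\frac1n\log\int\min\{e^{nx}p^n,e^{ny}q^n\}\,d\mu^n
=\sup_{0<s<1}\bigl(I^s(p\|q)-sx-(1-s)y\bigr).
\]
Consequently, if a sequence of tests has error exponents at least $x$ under
$p$ and at least $y$ under $q$, then this supremum is nonnegative.

Apply this to the test $\{T_n\ge\theta\}$ between $p_{\theta-\epsilon}$ and
$p_{\theta+\epsilon}$, with $x=y$. We obtain
\[
\inf_{|u-\theta|\le\epsilon}\beta(\vec T,u,\epsilon)
\le\sup_{0<s<1}I^s(p_{\theta-\epsilon}\|p_{\theta+\epsilon}),
\]
and (A2) gives $\alpha_1\le\oa_1$.

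Now consider a location shift family with $\kappa\ge1$. Let $0<a<\alpha_2$,
and take $\vec T$ with
$\inf_{|u-\theta|\le\epsilon}\beta(\vec T,u,\epsilon)\ge a\,g(\epsilon)$ for
all small $\epsilon$. Use the same test between $p_{\theta-\lambda\epsilon}$
and $p_{\theta+(1-\lambda)\epsilon}$, with $x=a\,g(\lambda\epsilon)$ and
$y=a\,g((1-\lambda)\epsilon)$. By shift invariance and (A2),
\begin{align}
\sup_{0<s<1}\bigl(I^s_g-a\,\ell_s(\lambda)\bigr)\ge0\qquad(0<\lambda<1).
\label{conv}
\end{align}
Fix $t\in(0,1)$, and write the tangent line of $I^s_g$ at $t$ as
$s\xi+(1-s)\zeta$. It lies above $I^s_g\ge0$, so $\xi,\zeta\ge0$. If
$\xi^{1/\kappa}+\zeta^{1/\kappa}<a^{1/\kappa}$, then some $\lambda\in(0,1)$
satisfies $\xi<a\lambda^\kappa$ and $\zeta<a(1-\lambda)^\kappa$, which
contradicts (\ref{conv}). Hence some $\lambda\in[0,1]$ satisfies
$\xi\ge a\lambda^\kappa$ and $\zeta\ge a(1-\lambda)^\kappa$. By (\ref{W}),
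\[
I^t_g=t\xi+(1-t)\zeta\ge a\,\ell_t(\lambda)\ge a/W(t).
\]
Since $t$ and $a$ were arbitrary, $\alpha_2\le\oa_2$.

\end{document}
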